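\documentclass[oneside,reqno,11pt]{amsart}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theoremst}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\sca}[2]{\langle #1 | #2\rangle}
\newcommand{\nr}[1]{\left\Vert #1\right\Vert}
\newcommand{\Rsp}{\mathbb{R}}
\newcommand{\Zsp}{\mathbb{Z}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Kant}{\mathcal{K}}
\newcommand{\Wass}{\mathrm{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inter}{int}

\begin{document}

\title[The Monge embedding in almost-linear time]{Computing the Monge embedding in almost-linear time\\ in every dimension}
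\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Monge embedding represents a point cloud by the optimal transport map from a reference measure. It is usually computed through Laguerre diagrams, whose size can reach $N^{\lceil d/2\rceil}$ for $N$ points in $\Rsp^d$. We show that this cost can be avoided in every fixed dimension. The quadratic transport problem between any histogram on a grid of $M$ points and any weighted cloud of $N$ points can be solved \emph{exactly} in expected time $(M+N)^{1+o(1)}$, up to a factor polynomial in the bit length. When the reference measure is uniform on a convex body, one can find in time $(N\eps^{-2d-3})^{1+o(1)}$ a potential for which \emph{every} Laguerre cell has at least $1-\eps$ times its prescribed mass. No regularity, separation or randomness of the cloud is assumed.
\end{abstract}

\section{Introduction}

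One way to learn from a collection of point clouds is to fix a reference measure $\rho$, and to replace each cloud by the optimal transport map that sends $\rho$ onto it \cite{LOT}. Mérigot, Delalande and Chazal \cite{MDC} called this the Monge embedding and showed that it is bi-Hölder, with an exponent independent of the dimension. The exponent was later improved \cite{DM}, and its optimal value is now known \cite{OAI,WW}.

The second argument for this embedding is computational: it requires one transport problem per cloud, instead of one per pair of clouds. This argument has remained tied to low dimensions. The solver used in \cite{MDC} builds a Laguerre diagram at every step, and such a diagram can have quadratic size already in $\Rsp^3$. In this article we use the freedom to choose the reference measure. If it is carried by a lattice, the embedding can be computed exactly in almost-linear time in every fixed dimension. A random lattice then serves as a substitute for the Lebesgue measure, down to the scale of individual cells.

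\subsection{Monge maps and Laguerre cells}
Let $\rho$ be the Lebesgue measure on a compact convex set $\X\subset\Rsp^d$ of unit volume. Let $\mu=\sum_{j=1}^N\mu_j\delta_{y_j}$ be a probability measure with distinct \emph{sites} $y_j$. To a \emph{potential} $\psi\in\Rsp^N$ we associate
\begin{equation}\label{eq:phi}
\ell_j(x)=\sca{x}{y_j}-\psi_j,\qquad \phi=\max_j\ell_j,\qquad s_j=\phi-\ell_j\geq0 .
\end{equation}
We call $s_j$ the \emph{slack} of the site $j$. The \emph{Laguerre cells} and their masses are
\[
V_j(\psi)=\{x\in\X\mid s_j(x)=0\},\qquad G_j(\psi)=\rho(V_j(\psi)).
\]
The map $\nabla\phi$ sends $V_j(\psi)$ to $y_j$, and it is the optimal map from $\rho$ to $\sum_jG_j(\psi)\delta_{y_j}$ for the quadratic cost. Computing the Monge map $T_\mu$ thus amounts to solving $G(\psi)=\mu$, which always has a solution \cite{AHA}.

\subsection{Contributions}
The dimension $d$ is arbitrary but fixed. Our main theorem concerns reference measures supported on a regular grid or, more generally, on the points of a lattice in a box.

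\begin{theoremst}[Theorem~\ref{th:exact}]
Consider arbitrary nonnegative masses on the $M$ points of a lattice in a box of $\Rsp^d$, and an arbitrary weighted cloud of $N$ points with the same total mass. Assume that the data are $L$-bit integers. An exactly optimal plan and an exactly optimal potential for the quadratic cost can be computed in expected time
\[
(M+N)^{1+o(1)}L^{O(1)}.
\]
\end{theoremst}

The second theorem concerns the continuous reference measure of \cite{MDC}.

\begin{theoremst}[Theorem~\ref{th:sd}]
Let $\rho$ be uniform on $\X$, let $\mu$ be a probability measure with $N$ atoms and $L$-bit data, and let $\eps\in(0,1)$. In expected time $(N\eps^{-2d-3})^{1+o(1)}L^{O(1)}$ one can compute a potential $\psi$ such that, with probability at least $1-1/N$,
\[
G_j(\psi)\geq(1-\eps)\mu_j\qquad\text{for every } j .
\]
\end{theoremst}

Both proofs rest on the observation that the sublevel sets of the slacks are convex. The lattice points of a convex set can be found quickly however thin the set is, and their number is doubling when the set is symmetric. This lets us compute $\phi$ on the lattice, and then encode the $MN$ slacks up to a constant factor in a network of nearly linear size. One minimum-cost flow in this network removes a constant fraction of the duality gap. The passage to the Lebesgue measure uses the inclusion between Minkowski sums of Laguerre cells from \cite{MDC}, recalled in Lemma~\ref{lem:mink}.

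\begin{remark}[Images and ranks]
The cloud may itself lie on a grid. The distance $\Wass_2$ between two $d$-dimensional images with $M$ voxels can therefore be computed exactly in time $M^{1+o(1)}L^{O(1)}$. With $M=N$ and unit masses, the plan we return is a bijection. It gives the empirical Monge--Kantorovich ranks \cite{CGHH} of an arbitrary sample with respect to a lattice.
\end{remark}

\begin{remark}[Numerical analysis interpretation]
In the second theorem, $\nabla\phi$ is the exact Monge map of a probability measure $\mu'\geq(1-\eps)\mu$. Hence $\nr{\mu'-\mu}_1\leq2\eps$, and the stability theorem of \cite{DM} gives $\nr{\nabla\phi-T_\mu}_{L^2(\rho)}\leq C\eps^{1/6}$ for sites in a fixed ball. A small $L^2$ error alone could be obtained by merging the sites on a coarse grid, but most points would then have no cell. Here every point receives its share, however small its mass and however close its neighbours. Such a potential is also an admissible starting point for the damped Newton algorithm of \cite{KMT}.
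\end{remark}

\begin{remark}[Role of the lattice]
Transport between two arbitrary clouds in $\Rsp^{d+1}$ contains the problem of finding the nearest neighbour of each of $x_1,\dots,x_n\in\Rsp^d$ among $y_1,\dots,y_n$. To see this, put mass $1$ at each $(x_i,-1)$ and mass $n^2-n$ at the origin, and transport it to masses $n$ at the points $(y_j,|y_j|^2/2)$. An optimal plan sends each $x_i$ to maximizers of $\sca{x_i}{y_j}-|y_j|^2/2$. We know of no almost-linear algorithm for this problem when $d\geq3$; the classical exponent in $\Rsp^3$ is $4/3$ \cite{AESW}.
\end{remark}

\subsection{Related work in computational optimal transport}
The minimum-cost flow algorithms of \cite{CKLPPS,flow} solve any discrete instance in time $(MN)^{1+o(1)}L^{O(1)}$. Geometric data structures bring the exponent down to $3/2$ for planar matchings \cite{SA}, but their gain fades as $d$ grows. Lahn and Raghvendra \cite{LR} obtained the exponent $5/4$ for approximate planar matchings, and pointed to the exponent $3/2$ as a barrier for exact algorithms. When \emph{both} measures lie on a grid, the separability of the cost gives a network with $dM^{1+1/d}$ arcs \cite{ABGV}, as well as a linear-time Legendre transform \cite{Lucet}. Separability does not apply to an arbitrary cloud. The methods of \cite{Mer,Sch,JL} are fast in practice, but have no almost-linear worst-case guarantee.

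In the semi-discrete case, the algorithms of \cite{AHA,Mer,KMT} evaluate $G$ by building the Laguerre diagram, whose worst-case size is of order $N^{\lceil d/2\rceil}$ \cite{Aur}. Agarwal, Raghvendra, Shirzadian and Yao \cite{ARSY} compute the potential to accuracy $\eps$ in time $N^{O(d)}\log(1/\eps)$. They also give a near-linear algorithm, which applies to costs given by a norm and approximates the transport cost rather than the cells. Our dependence on $\eps$ is worse than that of their first algorithm, but our exponent of $N$ is $1+o(1)$ in all dimensions.

Several of our tools are borrowed. Proposition~\ref{prop:frames} is a variant of Lenstra's algorithm \cite{Len}; see \cite{BO} for oracles queried at integer points. Proposition~\ref{prop:legendre} follows the randomized incremental scheme of \cite{CS}. The sets $D_c$ of \S\ref{sec:cover} are Macbeath regions for a function. Their overlap property goes back to \cite{ELR}, and packings of such regions are used for approximate polytope membership in \cite{AFM}. Compressing a flow network by bicliques is due to \cite{FM}, see also \cite{CCCK}, and our outer loop is a form of cost scaling \cite{GT}. The random lattices are those of Korobov \cite{Kor}, and the reweighting in \S\ref{sec:boost} is Clarkson's \cite{Cla}.

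\section{Known tools}

\subsection{Assumptions and notations}
We write $|V|$ for the volume of a set and $\#A$ for a cardinality. The constants in $O(\cdot)$ and $\lesssim$ depend only on $d$, and also on $\X$ in Section~\ref{sec:sd}. The integer $L\geq\log_2(M+N)$ bounds the bit length of the data, and $\Ot(\cdot)$ hides factors polynomial in $L$.

\subsection{Elementary properties}
Let $(a_x)_{x\in\Omega}$ be masses on a finite set $\Omega\subset\Rsp^d$, and let $(b_j)$ be masses on the sites, with the same sum. A \emph{plan} is a nonnegative matrix $\gamma$ with marginals $a$ and $b$. It is optimal for the quadratic cost if and only if it maximizes $\sum\gamma_{xj}\sca{x}{y_j}$. The dual problem is to minimize
\[
\Kant(\psi)=\sum_xa_x\phi(x)+\sum_jb_j\psi_j .
\]
For every plan we have $\sum\gamma_{xj}s_j(x)=\Kant(\psi)-\sum\gamma_{xj}\sca{x}{y_j}$. By linear programming duality, the \emph{gap} of $\psi$ is therefore
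\begin{equation}\label{eq:gap}
\Gamma(\psi):=\Kant(\psi)-\min\Kant=\min_\gamma\sum_{x,j}\gamma_{xj}s_j(x).
\end{equation}
In particular, $\gamma$ and $\psi$ are both optimal if and only if $s_j(x)=0$ whenever $\gamma_{xj}>0$.

The following lemma is the starting point of the stability proof in \cite{MDC}.

\begin{lemma}\label{lem:mink}
If $\psi=\sum_it_i\psi^i$ is a convex combination of potentials, then $\sum_it_iV_j(\psi^i)\subseteq V_j(\psi)$. If the cells $V_j(\psi^i)$ are nonempty for all $i$, then $G_j(\psi)^{1/d}\geq\sum_it_iG_j(\psi^i)^{1/d}$.
\end{lemma}

\begin{proof}
The conditions $x\in\X$ and $\sca{x}{y_j}-\psi_j\geq\sca{x}{y_k}-\psi_k$ are convex in the pair $(x,\psi)$. This gives the inclusion, and the Brunn--Minkowski inequality gives the rest.
\end{proof}

\subsection{Minimum-cost flows}

\begin{theorem}[\cite{flow}, Theorem 1.1]\label{th:flow}
In a graph with $m$ arcs, whose demands and capacities are integers bounded by $U$ and whose costs are integers bounded by $C$ in absolute value, an integral minimum-cost flow can be computed deterministically in time $m^{1+o(1)}\log U\log C$.
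\end{theorem}

We apply this to acyclic networks, with capacities larger than the total supply. We also need integer \emph{node prices} $\pi$ such that
\begin{equation}\label{eq:prices}
\pi(v)-\pi(u)\leq\mathrm{cost}(u,v)\quad\text{on every arc, with equality if the arc carries flow.}
\end{equation}
One can take for $\pi$ the distance, in the residual graph, from an extra root joined to every node at cost $0$. Then $|\pi|$ is at most $C$ times the number of nodes. These distances are obtained by a second call to Theorem~\ref{th:flow}, which sends one unit from the root to every node, with capacities equal to the number of nodes. Indeed, an optimal flow for this second problem uses only arcs of shortest paths and reaches every node, so that a graph search recovers $\pi$.

\subsection{Lattice points in convex sets}

\begin{definition}[Lattice oracle]
A \emph{lattice oracle} for a convex set $K\subset\Rsp^d$ takes a point $x\in\Zsp^d$. It either asserts that $x\in K$, or returns an integer vector $n$ such that $\sca{n}{x'-x}<0$ for all $x'\in K$.
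\end{definition}

If $K$ is a sublevel set of a convex function, strict or not, one can take for $n$ a subgradient at $x$. It is important for us that the oracle is never queried outside $\Zsp^d$. The next proposition is proved in the appendix.

\begin{proposition}\label{prop:frames}
There is an integer $\kappa=\kappa(d)$ with the following property. Let $K\subseteq[-2^L,2^L]^d$ be a convex set with a lattice oracle whose answers have $O(L)$ bits. With $\Ot(1)$ operations and queries, one can compute $O(1)$ tuples $(c,z_1,\dots,z_k)$ of integer vectors, with $0\leq k\leq d$, called the \emph{frames} of $K$, such that:
\begin{enumerate}
\item[(i)] for every frame, $c\in K$ and $c\pm3z_i\in K$ for all $i$;
\item[(ii)] every point of $K\cap\Zsp^d$ equals $c+\sum_it_iz_i$ for some frame and some reals $|t_i|\leq\kappa$.
\end{enumerate}
Moreover, $K\cap\Zsp^d$ can be listed with $\Ot(1+\#(K\cap\Zsp^d))$ operations and queries.
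\end{proposition}

We also use a standard doubling property. If $D$ is compact, convex and symmetric about the origin, and $t\geq1$, then
\begin{equation}\label{eq:doubling}
\#(tD\cap\Zsp^d)\leq(4t+1)^d\,\#(D\cap\Zsp^d).
\end{equation}
Indeed, a volume argument in the span of $D$ covers $tD$ by $(4t+1)^d$ translates of $\frac12D$, and the difference of two points of the same translate belongs to $D$.

\section{Exact transport from a lattice}\label{sec:exact}

\begin{theorem}[Exact transport]\label{th:exact}
Let $\Omega$ be the intersection of a box with a lattice $\Lambda\subseteq\Zsp^d$ of rank $d$, given by a basis, and let $M=\#\Omega$. Let $y_1,\dots,y_N\in\Zsp^d$, and let $(a_x)_{x\in\Omega}$ and $(b_j)_{j\leq N}$ be nonnegative integers with the same sum. Assume that all these data have at most $L$ bits. A randomized algorithm, whose output is always correct, computes a minimizer of $\Kant$ and an integral optimal plan with $O(M+N)$ nonzero entries, in expected time $(M+N)^{1+o(1)}L^{O(1)}$.
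\end{theorem}

If $B$ is the matrix of the basis, then $\sca{Bx}{y_j}=\sca{x}{B^Ty_j}$. After this change of variables, and after multiplying $L$ by a constant, we may assume that
\[
\Omega=Q\cap\Zsp^d,\qquad Q\subseteq[-2^L,2^L]^d\ \text{ a parallelepiped.}
\]
In this section $\phi$ and $s_j$ are given by \eqref{eq:phi} on $Q$, and equal $+\infty$ outside $Q$. The theorem is deduced from the two following propositions, in which $\psi\in\Zsp^N$ is any potential with $L$-bit entries.

\begin{proposition}[Legendre transform]\label{prop:legendre}
In expected time $\Ot(M+N)$ one can compute, for all $x\in\Omega$, the value $\phi(x)$ and an index $j(x)$ such that $\phi(x)=\ell_{j(x)}(x)$.
\end{proposition}

\begin{proposition}[Covering the pairs with small slack]\label{prop:cover}
There is a constant $\lambda=\lambda(d)\geq1$ with the following property. Suppose that we are given the table of Proposition~\ref{prop:legendre} and a rational $\delta>0$ with $O(L)$ bits. In time $\Ot(M+N)$ one can compute sets $A_c\subseteq\Omega$ and $B_c\subseteq\{1,\dots,N\}$ such that $\sum_c(\#A_c+\#B_c)\lesssim M+N$ and, for $x\in\Omega$,
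\begin{equation}\label{eq:cover}
s_j(x)\leq\delta\quad\Longrightarrow\quad(x,j)\in\bigcup_cA_c\times B_c\quad\Longrightarrow\quad s_j(x)\leq\lambda\delta .
\end{equation}
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:legendre} (Legendre transform)}
Put the sites in a uniformly random order, and let $\phi_r$ be the maximum of the first $r$ affine functions. We maintain a table containing $\phi_r(x)$ and a maximizer $j(x)$ for all $x\in\Omega$. For $r=1$ this takes time $\Ot(M)$. When the $r$-th site $j$ is inserted, the entries to be modified are the integer points of the convex set
\[
K_r=\{x\in Q\mid\phi_{r-1}(x)-\ell_j(x)<0\}.
\]
The current table provides a lattice oracle for $K_r$. If $x\notin Q$, we return the normal of a violated facet of $Q$. If $x\in\Omega\setminus K_r$, we return the subgradient $y_{j(x)}-y_j$. By Proposition~\ref{prop:frames} we can list $K_r\cap\Zsp^d$, and then update the table, in time $\Ot(1+\#(K_r\cap\Zsp^d))$.

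A given point $x$ belongs to $K_r$ only if the $r$-th site is the unique maximizer at $x$ among the first $r$ sites. This has probability at most $1/r$. The expected total time is thus $\Ot(N+M\sum_{r\leq N}1/r)=\Ot(M+N)$. \qed

\subsection{Proof of Proposition~\ref{prop:cover} (Covering)}\label{sec:cover}
For $c\in\Omega$ we define
\[
g_c(z)=\phi(c+z)+\phi(c-z)-2\phi(c),\qquad D_c=\{z\in\Rsp^d\mid g_c(z)\leq2\delta\}.
\]
The function $g_c$ is convex and even, and $g_c(0)=0$. Thus $D_c$ is compact, convex and symmetric, and $c+D_c\subseteq Q$. Second differences vanish on affine functions, so that
\begin{equation}\label{eq:second}
g_c(z)=s_j(c+z)+s_j(c-z)-2s_j(c)\qquad\text{for every } j.
\end{equation}
The choice $j=j(c)$ gives
\begin{equation}\label{eq:flat}
s_{j(c)}(c)=0\qquad\text{and}\qquad0\leq s_{j(c)}\leq2\delta\ \text{ on } c+D_c .
\end{equation}
The first lemma compares the regions of nearby points. The second one shows that a site with small slack near $c$ is almost interchangeable with $j(c)$ on a dilate of the region.

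\begin{lemma}\label{lem:macbeath}
Let $c,c'\in\Omega$ with $c'-c\in\frac12D_c$. Then $\frac14D_c\subseteq D_{c'}\subseteq3D_c$.
\end{lemma}

\begin{proof}
Set $u=s_{j(c)}$ and $v=c'-c$. If $w\in\frac12D_c$, then $c'\pm w\in c+D_c$. By \eqref{eq:second} and \eqref{eq:flat} we get $g_{c'}(w)\leq4\delta$, and therefore $g_{c'}(w/2)\leq2\delta$. This is the first inclusion.

Let now $w\in D_{c'}$. We have $u(c-2v)\leq2\delta$ and $u(c')\leq\frac12u(c+2v)\leq\delta$. Since $c\pm\frac23w=\frac23(c'\pm w)+\frac13(c-2v)$, the convexity of $u$ gives
\[
g_c(\tfrac23w)=u(c+\tfrac23w)+u(c-\tfrac23w)\leq\tfrac23\big(g_{c'}(w)+2u(c')\big)+\tfrac23u(c-2v)\leq4\delta .
\]
Hence $g_c(w/3)\leq2\delta$.
\end{proof}

\begin{lemma}\label{lem:affine}
Let $c,c'\in\Omega$ with $c'-c\in\frac12D_c$, and assume that $s_j(c')\leq\delta$. Then, for all $t\geq0$,
\[
|s_j-s_{j(c)}|\leq(4+6t)\delta\qquad\text{on } Q\cap(c+tD_c).
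\]
\end{lemma}

\begin{proof}
The affine function $f=\ell_{j(c)}-\ell_j$ coincides with $s_j-s_{j(c)}$ on $Q$. By \eqref{eq:flat}, $f(c)\geq0$ and $f\geq-2\delta$ on $c+D_c$. Moreover $f(c')\leq\delta$. With $v=c'-c$, we obtain $f(c)=2f(c+v)-f(c+2v)\leq4\delta$. For $z\in D_c$, the two inequalities $f(c\pm z)\geq-2\delta$ then give $|f(c+z)-f(c)|\leq6\delta$. We conclude because $f$ is affine.
\end{proof}

We now build the cover. The table provides lattice oracles for $D_c$ and for the convex sets $S_j=\{x\in Q\mid s_j(x)\leq\delta\}$. The relevant subgradients are $y_{j(c+z)}-y_{j(c-z)}$ and $y_{j(x)}-y_j$, and points outside $Q$ are treated as before.

\subsubsection*{Centers}
We scan the points of $\Omega$ in any order. When we meet a point $c$ that is not yet assigned, we declare it a \emph{center} and list $D_c\cap\Zsp^d$. We then assign to $c$ all the unassigned integer points of $c+\frac12D_c$, including $c$ itself. These points correspond to the elements of the list with even coordinates.

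We claim that the sets $(c+\frac1{26}D_c)\cap\Zsp^d\subseteq\Omega$, where $c$ ranges over the centers, are pairwise disjoint. Suppose that $x$ belongs to those of $c$ and of a later center $c'$. Two applications of Lemma~\ref{lem:macbeath} give $D_{c'}\subseteq4D_x\subseteq12D_c$. Hence
\[
c'-c=(x-c)-(x-c')\in\tfrac{1+12}{26}D_c=\tfrac12D_c,
\]
and $c'$ would already have been assigned, a contradiction. Set $\kappa_1=(1+d\kappa)^2$. The claim and \eqref{eq:doubling} yield
\begin{equation}\label{eq:packing}
\sum_{c\text{ center}}\#(\kappa_1D_c\cap\Zsp^d)\lesssim M .
\end{equation}
In particular the scan takes time $\Ot(M)$.

\subsubsection*{The sets $A_c$}
For each center $c$ we compute the frames of $D_c$. Let $W_c$ be the convex hull of all the vectors in these frames and of their opposites. It is a polytope with $O(1)$ vertices. Since $D_c$ is convex and symmetric, Proposition~\ref{prop:frames} gives
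\begin{equation}\label{eq:W}
W_c\subseteq D_c,\qquad D_c\cap\Zsp^d\subseteq(1+d\kappa)W_c .
\end{equation}
With $\kappa_2=4+6\kappa_1$, we set
\[
A_c=\{x\in\Omega\cap(c+\kappa_1W_c)\mid s_{j(c)}(x)\leq(\kappa_2+1)\delta\}.
\]
We compute $A_c$ by listing the integer points of the explicit polytope $\kappa_1W_c$ and reading the table. By \eqref{eq:packing}, this takes time $\Ot(M)$ in total, and $\sum_c\#A_c\lesssim M$.

\subsubsection*{The sets $B_c$}
For each site $j$ we compute the frames of $S_j$. For each such frame $(c',z_1,\dots,z_k)$, we put $j$ in $B_c$, where $c$ is the center to which $c'$ is assigned. This takes time $\Ot(N)$, and $\sum_c\#B_c\lesssim N$. Since $c'\in S_j$ and $W_c\subseteq D_c$, Lemma~\ref{lem:affine} shows that
\begin{equation}\label{eq:close}
|s_j-s_{j(c)}|\leq\kappa_2\delta\quad\text{on } \Omega\cap(c+\kappa_1W_c),\qquad\text{for all } j\in B_c .
\end{equation}

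\subsubsection*{Verification of \eqref{eq:cover}}
The second implication follows from \eqref{eq:close}, with $\lambda=2\kappa_2+1$. For the first one, let $x\in\Omega$ with $s_j(x)\leq\delta$. Then $x=c'+\sum_it_iz_i$ with $|t_i|\leq\kappa$, for some frame $(c',z_1,\dots,z_k)$ of $S_j$. Let $c$ be the center to which $c'$ is assigned, so that $j\in B_c$. Since $c'\pm3z_i\in S_j$, identity \eqref{eq:second} gives $3z_i\in D_{c'}$, and Lemma~\ref{lem:macbeath} gives $z_i\in D_c$. Thus $c'-c$ and all the $z_i$ belong to $D_c\cap\Zsp^d$. By \eqref{eq:W},
\[
x-c=(c'-c)+\sum_it_iz_i\in(1+d\kappa)^2W_c=\kappa_1W_c .
\]
Finally \eqref{eq:close} gives $s_{j(c)}(x)\leq(\kappa_2+1)\delta$, so that $x\in A_c$. \qed

\subsection{Proof of Theorem~\ref{th:exact} (Exact transport)}
We start from $\psi=0$ and improve $\psi\in\Zsp^N$ in rounds. The slacks $s_j(x)$, for $x\in\Omega$, are then nonnegative integers.

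\subsubsection*{The network}
Fix a power of two $\delta_0<1/\lambda$. We apply Proposition~\ref{prop:legendre}, and then Proposition~\ref{prop:cover} for $\delta=\delta_0,2\delta_0,4\delta_0,\dots$, until $\delta$ exceeds the bound $2^{O(L)}+2\nr{\psi}_\infty$ on the slacks. The network has a node with supply $a_x$ for each $x\in\Omega$, and a node with demand $b_j$ for each site. It also has an intermediate node for each pair $(A_c,B_c)$ at each level $\delta$. This node receives an arc of cost $0$ from each $x\in A_c$, and sends an arc to each $j\in B_c$. The cost of the latter arcs is $0$ if $\delta=\delta_0$, and $\lceil\delta/2\rceil$ otherwise.

Let $\tilde s(x,j)$ be the least cost of a path from $x$ to $j$. We claim that
\begin{equation}\label{eq:sandwich}
\tilde s(x,j)\leq s_j(x)\leq2\lambda\,\tilde s(x,j).
\end{equation}
If $s_j(x)=0$, there is a path at level $\delta_0$. If $s_j(x)\geq1$, there is a path at the level $\delta$ such that $\delta/2<s_j(x)\leq\delta$, and its cost $\lceil\delta/2\rceil$ is at most the integer $s_j(x)$. This proves the first inequality. Conversely, a path at level $\delta$ forces $s_j(x)\leq\lambda\delta$. This is at most $2\lambda$ times the cost of the path when $\delta>\delta_0$, and it implies $s_j(x)=0$ when $\delta=\delta_0$.

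\subsubsection*{The update}
We compute a minimum-cost flow and prices $\pi$ as in \eqref{eq:prices}. The cost of this flow is the integer
\[
\tilde\Gamma=\min_\gamma\sum_{x,j}\gamma_{xj}\tilde s(x,j)=\sum_jb_j\pi(j)-\sum_xa_x\pi(x).
\]
By \eqref{eq:gap} and \eqref{eq:sandwich}, we have $\tilde\Gamma\leq\Gamma(\psi)\leq2\lambda\tilde\Gamma$.

If $\tilde\Gamma=0$, the flow uses only the $O(M+N)$ arcs of level $\delta_0$. Pairing greedily the incoming and outgoing flow at each intermediate node, we obtain an integral plan with $O(M+N)$ nonzero entries, on which all the slacks vanish. This plan and $\psi$ are optimal, and we stop.

Otherwise we set $\psi'_j=\psi_j-\pi(j)$. For all $x\in\Omega$ and all $j$, we have $\pi(j)-\pi(x)\leq\tilde s(x,j)\leq s_j(x)$, that is,
\[
\sca{x}{y_j}-\psi'_j\leq\phi(x)+\pi(x).
\]
It follows that $\Kant(\psi')\leq\Kant(\psi)-\tilde\Gamma$, and therefore
\[
\Gamma(\psi')\leq\Big(1-\frac1{2\lambda}\Big)\Gamma(\psi).
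\]

\subsubsection*{Running time}
We have $\Gamma(0)\leq2^{O(L)}$, and the algorithm stops as soon as $\Gamma(\psi)<1$. There are thus $O(L)$ rounds. The bound on $|\pi|$ shows that each round adds $O(L)$ bits to $\psi$, so all numbers have $O(L^2)$ bits. We may therefore apply the two propositions with $O(L^2)$ in place of $L$. Each network has $O(L^2)$ levels and $O((M+N)L^2)$ arcs, and is built in expected time $\Ot(M+N)$. Theorem~\ref{th:flow} gives the announced bound. \qed

\section{From lattices to the Lebesgue measure}\label{sec:sd}

We return to the Lebesgue measure $\rho$ on a fixed compact convex set $\X$ of unit volume. We assume that $0\in\X$, and that membership of a rational point in $\X$ can be tested in polynomial time. The $N\geq2$ sites are distinct and their masses are positive. The coordinates and masses are rationals with a common denominator, and have at most $L$ bits, where $L\geq\log_2N$.

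\begin{theorem}[Semi-discrete transport]\label{th:sd}
Let $\eps\in(0,1)$.
\begin{enumerate}
\item[(i)] In expected time $(N\eps^{-d-1})^{1+o(1)}L^{O(1)}$ one can compute a potential $\psi$ such that all the cells $V_j(\psi)$ are nonempty and $\Esp\nr{G(\psi)-\mu}_1\leq\eps$.
\item[(ii)] In expected time $(N\eps^{-2d-3})^{1+o(1)}L^{O(1)}$ one can compute a potential $\psi$ such that, with probability at least $1-1/N$, $G_j(\psi)\geq(1-\eps)\mu_j$ for all $j$.
\end{enumerate}
\end{theorem}

A regular grid is not suitable here, since Laguerre cells may be thin slabs that avoid it. We use a random lattice instead. The difficulty is that the cells of the discrete solution depend on the lattice, and every lattice badly miscounts some convex sets. Lemma~\ref{lem:mink} will show that the lattice only needs to be adapted to the cells of the \emph{continuous} solution, which are not random.

\subsection{Random lattices}
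Let $p$ be a prime, and let $g$ be uniform among the nonzero vectors of $\{0,\dots,p-1\}^d$. We set
\begin{equation}\label{eq:korobov}
\Lambda=\Zsp^d+\Zsp\,\frac gp .
\end{equation}
This lattice has covolume $1/p$, and has $O(p)$ points in a fixed box containing $\X$. Its dual lattice is $\Lambda^*=\{w\in\Zsp^d\mid\sca{w}{g}\equiv0\bmod p\}$.

\begin{definition}
Let $\eta\in(0,1)$. We say that $\Lambda$ \emph{resolves} a convex body $V$ at scale $\eta$ if $\eta V+\Lambda=\Rsp^d$.
\end{definition}

\begin{lemma}\label{lem:count}
Assume that $\Lambda$ resolves $V$ at scale $\eta$. Then, for every compact set $U$,
\[
\#(U\cap\Lambda)\leq p\,|U+\eta V|,\qquad\text{and}\qquad\#(\inter V\cap\Lambda)\geq(1-\eta)^dp\,|V| .
\]
\end{lemma}

\begin{proof}
The set $\eta V$ contains a measurable fundamental domain $F$ of $\Lambda$, of volume $1/p$. The translates $x+F$, for $x\in U\cap\Lambda$, are disjoint subsets of $U+\eta V$. This gives the first bound. For the second, note that $-F$ is also a fundamental domain. Each $x'\in(1-\eta)\inter V$ thus lies in $x-F$ for some $x\in\Lambda$, and then $x\in x'+\eta V\subseteq\inter V$.
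\end{proof}

\begin{lemma}\label{lem:resolve}
For every convex body $V\subseteq\X$, the probability that $\Lambda$ does not resolve $V$ at scale $\eta$ is $O\big(1/(p\eta^d|V|)\big)$.
\end{lemma}

\begin{proof}
Write $h_V(w)=\max_V\sca{w}{\cdot}-\min_V\sca{w}{\cdot}$. Khinchin's flatness theorem (see \cite{KL}) states that there is $\omega=\omega(d)$ such that any convex body $U$ containing no point of a lattice $\Lambda$ satisfies $h_U(w)\leq\omega$ for some nonzero $w\in\Lambda^*$. If $\Lambda$ does not resolve $V$, some translate of $\eta V$ avoids $\Lambda$. Hence $\Lambda^*$ has a nonzero point in the symmetric convex body
\[
P=\{w\in\Rsp^d\mid h_V(w)\leq\omega/\eta\}.
\]
By John's theorem $V$ contains an ellipsoid of volume at least $d^{-d}|V|$, so that $|P|\lesssim\eta^{-d}/|V|$. Moreover $P$ contains the ball of radius $\omega/\diam(\X)$ centered at the origin. Therefore
\[
n:=\#(P\cap\Zsp^d)\leq\big|P+[-\tfrac12,\tfrac12]^d\big|\lesssim|P|\lesssim\eta^{-d}/|V| .
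\]
It remains to bound the probability by $n/p$, and we may assume that $n<p$. Then $P$ contains no nonzero point $pw$ with $w\in\Zsp^d$, since it would also contain $w,2w,\dots,pw$. Any integer vector outside $p\Zsp^d$ belongs to $\Lambda^*$ with probability $(p^{d-1}-1)/(p^d-1)\leq1/p$. A union bound concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sd}(i) (Accuracy in total variation)}
The algorithm draws $\Lambda$ as in \eqref{eq:korobov}. It returns an optimal potential $\psi^1$ for the transport between the uniform probability measure on $\Lambda\cap\X\ni0$ and $\mu$. After clearing denominators, this is an instance of Theorem~\ref{th:exact} with $M=O(p)$, in which the lattice points outside $\X$ have mass zero. It therefore suffices to apply the next proposition, with a prime $p$ of order $N\eps^{-d-1}$.

\begin{proposition}\label{prop:tv}
Let $p>N$. All the cells $V_j(\psi^1)$ are nonempty, and
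\[
\Esp\nr{G(\psi^1)-\mu}_1\lesssim(N/p)^{1/(d+1)}.
\]
\end{proposition}

\begin{proof}
Let $\psi^0$ be a solution of $G(\psi^0)=\mu$, chosen independently of $\Lambda$. We write $V_j^0$ and $V_j^1$ for the cells of $\psi^0$ and $\psi^1$, and we set $n=\#(\Lambda\cap\X)$. In an optimal plan, the mass $\mu_j$ comes from lattice points of $V^1_j$, each of which has mass $1/n$. Hence
\begin{equation}\label{eq:cs}
\#(V_j^1\cap\Lambda)\geq n\mu_j>0 ,
\end{equation}
and in particular $V_j^1$ is nonempty.

Fix $\eta\in(0,1)$ and set $\nu_j=|V_j^1+\eta V_j^0|\geq G_j(\psi^1)$. By Lemma~\ref{lem:mink},
\[
V_j^1+\eta V_j^0\subseteq(1+\eta)\,V_j\Big(\frac{\psi^1+\eta\psi^0}{1+\eta}\Big).
\]
The cells of any potential have total volume $1$, so that
\begin{equation}\label{eq:budget}
\sum_j\big(\nu_j-G_j(\psi^1)\big)\leq(1+\eta)^d-1 .
\end{equation}

Let $E$ be the set of indices $j$ such that $\Lambda$ resolves $V^0_j$ at scale $\eta$. If $j\in E$, then $\Lambda$ also resolves $\X\supseteq V_j^0$. Using both parts of Lemma~\ref{lem:count} and \eqref{eq:cs}, we get
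\[
\nu_j\geq\frac{\#(V^1_j\cap\Lambda)}{p}\geq\frac np\,\mu_j\geq(1-\eta)^d\mu_j\geq(1-d\eta)\mu_j .
\]
Thus $(\mu_j-G_j(\psi^1))_+\leq\nu_j-G_j(\psi^1)+d\eta\mu_j$ for $j\in E$. For $j\notin E$ we bound this positive part by $\mu_j$. Summing and using \eqref{eq:budget},
\[
\tfrac12\nr{G(\psi^1)-\mu}_1=\sum_j\big(\mu_j-G_j(\psi^1)\big)_+\leq(1+\eta)^d-1+d\eta+\sum_{j\notin E}\mu_j .
\]
Since $|V_j^0|=\mu_j$, Lemma~\ref{lem:resolve} shows that the last sum has expectation $O(N/(p\eta^d))$. We conclude by choosing $\eta=(N/p)^{1/(d+1)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sd}(ii) (Accuracy for every cell)}\label{sec:boost}
We call the algorithm of part (i) several times, giving extra mass to the sites that were poorly served, and we average the resulting potentials. Since $\eps$ may be divided by a constant, it suffices to prove that $G_j(\psi)\geq(1-(3d+4)\eps)\mu_j$, when $1/\eps$ is an integer larger than $3d+4$. Set
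\[
\tau_j=(1-4\eps)\mu_j+\frac{\eps}{2N}\in(0,1).
\]
We first need to recognize the cells that are too small.

\begin{lemma}\label{lem:test}
Let $\psi$ be a potential whose entries have a common denominator and $\Ot(1)$ bits, and let $\beta\in(0,\frac12)$. In expected time $\Ot(N\eps^{-d-1}\log(N/\beta))$, up to powers of $\log(1/\eps)$, one can compute a set $I$ such that, with probability at least $1-\beta$,
\begin{equation}\label{eq:test}
\{j\mid G_j(\psi)\geq(1+\eps)\tau_j\}\subseteq I\subseteq\{j\mid G_j(\psi)\geq\tau_j\}.
\end{equation}
\end{lemma}

\begin{proof}
Set $\eta=\eps/(8d)$, so that $(1+\eta)^d<1+\eps/2<(1-\eta)^d(1+\eps)$. Let $p$ be a prime of order $N\eps^{-d-1}$. With a large enough constant, Lemma~\ref{lem:resolve} shows that any given convex body in $\X$ of volume at least $\eps/(2N)$ is resolved at scale $\eta$ with probability at least $3/4$.

Draw $\Lambda$, and use Proposition~\ref{prop:legendre} to compute the number $n_j$ of points $x\in\Lambda\cap\X$ with $j(x)=j$. Since the sites are distinct,
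\[
\#(\inter V_j(\psi)\cap\Lambda)\leq n_j\leq\#(V_j(\psi)\cap\Lambda).
\]
We say that $\Lambda$ votes for $j$ if $n_j\geq(1+\eps/2)p\tau_j$.

If $G_j(\psi)\geq(1+\eps)\tau_j$ and $\Lambda$ resolves $V_j(\psi)$, then $\Lambda$ votes for $j$, by Lemma~\ref{lem:count}. Suppose now that $G_j(\psi)<\tau_j$. If the cell is empty, there is no vote. Otherwise, for a suitable $t$, the convex body $V=(1-t)V_j(\psi)+t\X$ has volume $\tau_j$, and it contains $V_j(\psi)$. If $\Lambda$ resolves $V$, then $n_j\leq(1+\eta)^dp\tau_j$, and $\Lambda$ does not vote for $j$.

In both cases the vote is correct with probability at least $3/4$. We define $I$ by a majority vote among $O(\log(N/\beta))$ independent lattices, and conclude with Hoeffding's inequality and a union bound.
\end{proof}

\subsubsection*{The algorithm}
Let $J=\lceil\eps^{-1}\log_2N\rceil$ and $\beta=1/(10JN)$. We maintain integer weights $q_j$, initially equal to $1$. For $i=1,\dots,J$, we do the following.
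\begin{enumerate}
\item Set $w_j=q_j/\sum_kq_k$ and $\mu^i_j=(1-2\eps)\mu_j+\eps w_j+\eps/N$. This is a probability vector.
\item Apply part (i) to $\mu^i$ with accuracy $\eps^2$, obtaining $\psi^i$. Then apply Lemma~\ref{lem:test} to $\psi^i$, obtaining $I^i$. Repeat this step until $\sum_{j\notin I^i}w_j\leq\eps$.
\item Double $q_j$ for all $j\notin I^i$.
\end{enumerate}
The output is $\psi=\frac1J\sum_i\psi^i$. We use the same prime in all the calls to part (i), so that the $\psi^i$ have a common denominator.

\subsubsection*{Running time}
Consider one attempt at step (2). By Markov's inequality, with probability at least $1/2$,
\[
\sum_j\big(\mu^i_j-G_j(\psi^i)\big)_+=\tfrac12\nr{G(\psi^i)-\mu^i}_1\leq\eps^2 .
\]
Assume that this holds, together with \eqref{eq:test}. Every $j\notin I^i$ then satisfies
\[
G_j(\psi^i)<(1+\eps)\tau_j\leq(1-3\eps)\mu_j+\eps/N\leq\mu^i_j-\eps w_j .
\]
Summing gives $\eps\sum_{j\notin I^i}w_j\leq\eps^2$, so the attempt succeeds. Each attempt thus succeeds with conditional probability at least $1/2-\beta\geq1/3$, and the expected number of attempts is at most $3J$.

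Each execution of step (3) multiplies $\sum_jq_j$ by at most $1+\eps$. This sum therefore stays below $N(1+\eps)^J=N^{O(1)}$, and all numbers have $O(L+\log(1/\eps))$ bits, up to the polynomial growth in Theorem~\ref{th:exact}. The expected time is $J(N\eps^{-2d-2})^{1+o(1)}L^{O(1)}$, as announced.

\subsubsection*{Correctness}
Each call to Lemma~\ref{lem:test} errs with conditional probability at most $\beta$. With probability at least $1-3J\beta\geq1-1/N$, none of them does, and we assume that this is the case. Let $m_j$ be the number of rounds $i$ with $j\notin I^i$. The final weight of $j$ is $2^{m_j}\leq N(1+\eps)^J$, whence
\[
m_j\leq\log_2N+\frac{\eps J}{\ln2}\leq3\eps J .
\]
In each of the other rounds, $G_j(\psi^i)\geq\tau_j$. Moreover the cell $V_j(\psi^i)$ is nonempty in \emph{all} rounds, by part (i). We can thus apply Lemma~\ref{lem:mink}, which gives $G_j(\psi)^{1/d}\geq(1-3\eps)\tau_j^{1/d}$. Finally,
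\[
G_j(\psi)\geq(1-3\eps)^d(1-4\eps)\mu_j\geq\big(1-(3d+4)\eps\big)\mu_j\qquad\text{for all } j .\qed
\]

\section{Conclusion}
In any fixed dimension, the exponent of $N$ in the cost of the Monge embedding is $1+o(1)$, although the Laguerre diagram that describes the embedding can be much larger. The computation is exact for a lattice reference measure. For the uniform measure on a convex body, every cell receives its mass up to a factor $1-\eps$.

These are worst-case complexity results, and we make no claim about running times in practice. The constants grow rapidly with $d$, and we rely on Theorem~\ref{th:flow}. Three questions remain open: whether Proposition~\ref{prop:legendre} can be derandomized, whether the bound $G_j(\psi)\leq(1+\eps)\mu_j$ can be enforced for all cells at the same time as the lower bound, and what the best dependence on $\eps$ is in Theorem~\ref{th:sd}.

\appendix
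\section{Proof of Proposition~\ref{prop:frames}}

We follow Lenstra's recursion on the dimension \cite{Len}, arranged so that only integer points are queried. The input of the procedure is an affine subspace of dimension $k$ spanned by integer points, with coordinates that identify its integer points with $\Zsp^k$. The first call is on $\Rsp^d$. Set $\theta=1/(2d+6)$.

If $k=0$, we query the single point, and output it as a frame if it belongs to $K$. Otherwise we maintain a polytope $P\subset\Rsp^k$ that contains the trace of $K$ on the subspace. Initially $P$ is the trace of $[-2^L,2^L]^d$. If $P$ is empty, we stop. If $P$ has empty interior, it lies in a rational hyperplane; we call the procedure on this hyperplane if it contains integer points, and we stop. In the remaining case we proceed as follows.

\subsection*{Rounding}
Among the simplices spanned by vertices of $P$, we choose one of largest volume. By maximality, all the barycentric coordinates of the points of $P$ lie in $[-1,1]$. Mapping this simplex to the standard one and rescaling, we obtain a rational point $o$ and a rational Euclidean norm $\nr{\cdot}$ such that
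\[
\{\nr{x-o}\leq1\}\subseteq P\subseteq\{\nr{x-o}\leq\kappa_0\},\qquad\kappa_0=\kappa_0(d).
\]
The algorithm of \cite{LLL} gives a basis $e_1,\dots,e_k$ of $\Zsp^k$ such that $\prod_i\nr{e_i}$ is at most $2^{d^2}$ times the covolume of $\Zsp^k$ for this norm. By Cramer's rule and Hadamard's inequality,
\begin{equation}\label{eq:lll}
z=\sum_iu_ie_i\quad\Longrightarrow\quad|u_i|\leq2^{d^2}\nr{z}/\nr{e_i}.
\end{equation}

\subsection*{Thin case}
Suppose that $\nr{e_i}>\theta$ for some $i$. By \eqref{eq:lll}, the coordinate $u_i$ takes $O(1)$ integer values on $P$. We call the procedure on each of the corresponding hyperplanes, and we stop.

\subsection*{Wide case}
Suppose that $\nr{e_i}\leq\theta$ for all $i$. Rounding the coordinates of $o$ in the basis $(e_i)$ gives an integer point $c$ with $\nr{c-o}\leq d\theta$. Let $r_i=\lfloor\theta/\nr{e_i}\rfloor\geq1$ and $z_i=r_ie_i$, so that $\theta/2\leq\nr{z_i}\leq\theta$. We query the $2k$ points $c\pm3z_i$. They are within distance $(d+3)\theta=1/2$ of $o$.

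If all of them belong to $K$, then so does $c$. We output the frame $(c,z_1,\dots,z_k)$ and stop. By \eqref{eq:lll}, every point of $P$ is of the form $c+\sum_it_iz_i$ with $|t_i|\leq\kappa:=\lceil2^{d^2+1}(\kappa_0+1)/\theta\rceil$.

Otherwise the oracle returns a vector $n$ at one of the queried points $x$. If the linear form $\sca{n}{\cdot}$ is constant on the subspace, the strict inequality in the definition of the oracle shows that $K$ does not meet the subspace, and we stop. If not, we intersect $P$ with the half-space $\sca{n}{\cdot-x}\leq0$ and start again. This removes from $P$ one half of the ball of radius $1/2$ centered at $x$, hence at least a fraction $\frac12(2\kappa_0)^{-k}$ of its volume.

\subsection*{Complexity}
In the wide case $P$ contains $o+\sum_i[0,1/k]e_i$, whose volume is $k^{-k}$. The initial volume is $2^{O(L)}$, so each call performs $O(L)$ cuts. Every cut passes through an integer point of the initial cube and has a normal with $O(L)$ bits. The vertices of $P$, the norm and the reduced basis therefore have $O(L)$ bits, and are computed in time $L^{O(1)}$ since $d$ is fixed. Parametrizing a hyperplane multiplies the bit length by a constant, and the depth of the recursion is at most $d$. Each call either outputs at most one frame or makes $O(1)$ recursive calls. We thus obtain $O(1)$ frames in time $\Ot(1)$, and they satisfy (i) and (ii).

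\subsection*{Listing}
For each frame we test all the points $c+\sum_iu_ie_i$ with $u_i\in\Zsp$ and $|u_i|\leq\kappa r_i$, and we remove duplicates by sorting. This finds all of $K\cap\Zsp^d$, and the frame requires $O(\prod_ir_i)$ tests. By (i) and convexity, the tested points with $|u_i|\leq r_i/d$ for all $i$ belong to $K$. There are at least $\prod_i(r_i/d)$ of them, so the number of tests is $O(\#(K\cap\Zsp^d))$. \qed

\end{document}
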